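\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,paralist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multi-rate Medium Access from Acknowledgements Alone: Inverse-Ackermann Bounds on Batch Completion Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stations that choose different data rates send frames of different durations, and a stream of short frames can destroy every long one. We study how much efficiency this must cost. A batch of anonymous stations starts simultaneously, with one packet each. A station knows only its own frame length, uses private randomness, cannot sense the carrier, and learns at the end of each attempt only whether it succeeded. Overlapping frames are all lost. Let $V$ be the total length of the frames. For equal lengths, completion in time $O(V)$ is classical. For unequal lengths, the best earlier bound we know of is $O(V\log^3\log V)$, due to Bender, Fineman and Gilbert (2006).

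We give a protocol with expected completion time $V\cdot 2^{O(\alpha(V))}$, where $\alpha$ is the inverse Ackermann function. It tolerates independent packet errors of probability up to $1/2$. We then prove that linear time is impossible in this model. Every protocol, even one that is told $V$ and runs on an error-free channel, needs expected time $\Omega(V(\log\alpha(V))^{1/5})$ on some batch of total length at most $V$. The two bounds do not match. Together they show that the largest $V$ that can be served with overhead factor $C$ is finite, but outgrows every primitive recursive function of $C$.
\end{abstract}

\section{Introduction}

\subsection{General Context}

A station in a multi-rate wireless network decides how fast to send and when to send. The two decisions are coupled, because the data rate fixes the duration of a frame and hence its exposure to collisions. Chen and Vasilakos~\cite{CV} study this coupling for selfish users of a saturated 802.11 cell. They obtain efficient operation from a Tit-For-Tat rule under which every user adopts the longest channel occupation time in the cell. The access level then sees frames of a single duration.

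This paper asks whether medium access can stay efficient when durations are \emph{not} equalized. Two observations motivate the question.

First, equal durations are harmless only if fast stations have enough data to fill them. Suppose that $n$ stations hold one packet each, one of which takes $n$ slots while the others take one slot. The total work is $2n-1$ slots, and padding all frames to the longest raises it to $n^2$.

Second, the rule requires stations to observe one another. Hidden terminals and devices without carrier sensing cannot do so. For them, unequal durations are especially damaging, since nothing stops a short frame from starting in the middle of a long one.

\subsection{Related Work}

The relevant literature falls into two groups.

\textit{Multi-rate medium access:} Heusse et al.~\cite{Heusse} show that one slow station degrades the throughput of a whole 802.11 cell. Tan and Guttag~\cite{Tan} propose equal airtime as a remedy. Games in which stations choose their rates are analyzed in~\cite{Radunovic} and, jointly with contention windows, in~\cite{CV}. These works evaluate particular access rules with carrier sensing. They do not ask what an arbitrary access rule can achieve.

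\textit{Contention resolution:} For a batch of $n$ unit frames with acknowledgement feedback, backoff with shrinking windows finishes in $O(n)$ slots, which is optimal~\cite{GL,GT,BFHKL}. See~\cite{Survey} for a survey, and~\cite{Cai} for recent bounds when stations wake up at different times.

The closest work to ours is that of Bender, Fineman and Gilbert~\cite{BFG} on jobs of different sizes and total work $V$. They show that binary exponential backoff takes time $V2^{\Theta(\sqrt{\log n})}$ and that a variant takes $O(V\log V)$. Their size-hashed backoff takes $O(V\log^3\log V)$, with error probability polynomially small in $\log V$. We know of no later improvement, and of no superlinear lower bound that covers all protocols.

\subsection{Paper Overview and Contributions}

Does rate diversity force any loss beyond a constant factor? If it does, how large is the loss? Let $\rho(V)$ be the best possible worst-case expected completion time on batches of total length at most $V$, divided by $V$. In the acknowledgement-only model of Section~\ref{sec:model}, we prove that
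\begin{equation}
\Omega\big((\log\alpha(V))^{1/5}\big)\le\rho(V)\le 2^{O(\alpha(V))}.
\label{eq:main}
\end{equation}
Thus no protocol achieves a constant fraction of the channel capacity for all choices of rates. Yet the loss can be kept below $\log^*V$, for instance, once $V$ is large.

Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:upper}). It uses shrinking windows~\cite{GL,GT,BFHKL}, tree splitting~\cite{Cap,TM}, and the idea from~\cite{BFG} of hashing frame lengths to parts of the timeline. The new step merges many ranges of rates, each with unknown demand, at a cost that does not depend on their number. Each use of this step gains one level of the Ackermann hierarchy.

Sections~\ref{sec:firstfit} and~\ref{sec:lower} prove the lower bound (Theorem~\ref{thm:lower}). Among sufficiently many frame lengths, a protocol must treat some almost alike. We show that stations with these lengths can be made to keep one another retransmitting.

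The results concern one batch without carrier sensing, and not the saturated 802.11 cell of~\cite{CV}. The data rates may be chosen arbitrarily, but stations follow the access protocol, which we do not claim is an equilibrium. Our constants are large, and the lower bound needs an enormous range of frame lengths.

\section{System Model}
\label{sec:model}

Time is slotted. A \emph{batch} consists of finitely many stations that start at time $0$ with one packet each. The two levels are modeled as follows.

\textit{Rate adaptation:} The data rate of station $i$ determines its \emph{frame length} $\ell_i$, a positive integer. An \emph{attempt} of station $i$ occupies at least $\ell_i$ consecutive slots, so padding or falling back to a lower rate is allowed. An attempt fails if it shares a slot with an attempt of another station. Otherwise it is lost to a channel error with probability at most $1/2$, independently across attempts.

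The bound $1/2$ is a normalization. Suppose that a station's rate gives length $\ell$ and a known error probability $e<1$. Then $\lceil 1/(1-e)\rceil$ consecutive copies, with independent errors, form a frame whose error probability is below $1/2$. Its length is at most $2\ell/(1-e)$, which is twice the expected airtime that the packet needs anyway.

\textit{Medium access:} Stations are anonymous and use independent private randomness. Each knows its own frame length and nothing about the others. It cannot sense the channel or abort an attempt. At the end of an attempt it learns whether the attempt succeeded, and after a success it stops.

Before its success a station sees only failures. This justifies the following definition.

\begin{definition}
A \emph{protocol} assigns to each length $\ell$ a probability distribution on \emph{schedules}, which are increasing sequences of disjoint intervals of at least $\ell$ slots. Each station draws a schedule independently and follows it until it succeeds. The \emph{volume} of a batch is $\sum_i\ell_i$, and its \emph{completion time} is the end of the last successful attempt, or $\infty$ if some station never succeeds. The \emph{overhead} is
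\[
\rho(V)=\inf_{\text{protocols}}\ \sup_{\text{volume}\,\le V}\ \frac{\E[\text{completion time}]}{V}.
\]
\end{definition}

The infimum lets the protocol depend on $V$. For comparison, a centralized scheduler serves a batch of volume $V$ in expected time between $V$ and $2V$.

Logarithms are binary. We use the fast-growing hierarchy (see, e.g.,~\cite{KS})
\[
F_0(x)=x+1,\qquad F_{d+1}(x)=F_d^{(x+1)}(x),
\]
where the superscript denotes iteration, and we put
\[
\alpha(V)=\min\{d\ge1: F_d(2)\ge V\}.
\]
The following facts are standard:
\begin{compactitem}
\item $F_d(x)$ is nondecreasing in $d$ and $x$, $F_2(x)\ge 2^x$, and $F_{d+1}(2)\ge F_d(d)$;
\item $\alpha(2^x)\le\alpha(x)+O(1)$ and $\alpha(xy)\le\alpha(x)+\alpha(y)+O(1)$;
\item each primitive recursive function is bounded on $x\ge2$ by some $F_d$, and $d\mapsto F_d(2)$ outgrows every primitive recursive function.
\end{compactitem}

\section{Hierarchical Tree-splitting Protocol}
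\label{sec:upper}

In this section we first treat a single rate, then merge ranges of rates, and finally assemble the global protocol. Frame lengths are rounded up to powers of two, which at most doubles the volume. Fix $\varepsilon=2^{-17}$ and $K=96/\varepsilon$.

\begin{definition}
Let $0\le a<b$ and $C$ be integers. An \emph{$(a,b,C)$-scheme of capacity $u$} assigns to each frame length $u2^{-k}$, $a\le k<b$, a distribution on schedules inside a window of length $Cu$. Attempts start at multiples of the frame length. Every batch of such frames with volume at most $u$ must be fully delivered with probability at least $1-\varepsilon$.
\end{definition}

Rescaling time changes the capacity, so we mention it only when needed. A scheme remains valid for a narrower range of $k$ and, after adding idle time, for a larger $C$.

\subsection{Lower Level: a Single Rate}

The first lemma is a version of backoff with shrinking windows.

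\begin{lemma}
\label{lem:single}
For every $a\ge0$ there is an $(a,a+1,480)$-scheme.
\end{lemma}

\begin{proof}
There are at most $2^a$ stations. Step $j=0,\dots,a$ consists of $3(j+19)$ windows, each with $4\cdot2^{a-j}$ frame positions. In each window, every remaining station transmits in a uniformly random position.

Suppose that at most $2^{a-j}$ stations enter step $j$. Given the past, each attempt then fails with probability at most $1/4+1/2$. Since $(3/4)^3<1/2$, a station survives the step with probability at most $2^{-j-19}$. By Markov's inequality, more than $2^{a-j-1}$ stations survive with probability at most $2^{-j-18}$.

These probabilities sum to at most $\varepsilon$. If none of the events occurs, no station survives step $a$. The total length is at most $u\sum_{j\ge0}12(j+19)2^{-j}=480u$.
\end{proof}

\subsection{Higher Level: Merging Ranges of Rates}

Suppose that each of $H$ groups of frame lengths has its own scheme. Running the schemes one after another costs a factor $H$, because any one group might hold all the volume. We avoid this cost by letting each group claim time in small blocks, and claim more blocks only after failures.

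\begin{lemma}
\label{lem:merge}
Let $H=2^s$ with $s\ge21$, and let $5s\le a_1<\dots<a_{H'+1}$ with $H'\le H$. Suppose that an $(a_h-2s,\,a_{h+1}-2s,\,C)$-scheme exists for each $h\le H'$. Then an $(a_1,a_{H'+1},KC)$-scheme exists.
\end{lemma}

\begin{proof}
Normalize the capacity to $1$. Group $h$ consists of the frames of length $2^{-k}$ with $a_h\le k<a_{h+1}$. Add empty groups so that there are $H$ groups. Let $v_h$ be the volume of group $h$, so that $\sum_hv_h\le1$. Every frame has length at most $H^{-5}$.

\textit{Construction.} Put $u=H^{-2}$ and $M=32H$. The window has $3H$ \emph{periods}, each made of $M/\varepsilon$ \emph{blocks} of length $Cu$. Its total length is $KC$. A block can hold one run of any group's scheme with capacity $u$.

A \emph{node} is a triple $(h,p,w)$ with $h,p\in\{1,\dots,H\}$ and $w$ a binary string. It has depth $|w|$ and belongs to period $p+|w|$. Its children are $(h,p,w0)$ and $(h,p,w1)$. Nodes of depth $0$ are \emph{roots}. A fixed map $\pi$, chosen below, sends each node of periods $1,\dots,3H$ to a block of its period. Stations execute Algorithm~\ref{alg:merge}.

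\begin{algorithm}[htbp]
\caption{Merged scheme: executed at each station of group $h$}
\label{alg:merge}
\begin{algorithmic}[1]
\STATE Draw $p$ uniformly from $\{1,\dots,H\}$; let $w$ be empty
\WHILE{the packet is undelivered and $p+|w|\le3H$}
\STATE Run the scheme of group $h$, with capacity $u$ and fresh randomness, in block $\pi(h,p,w)$
\STATE Append a uniformly random bit to $w$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textit{Loads.} Let every station draw $p$ and all its bits in advance. The \emph{load} of a node is the volume of the stations whose choices lead through it. Let $d_h$ be the least $d\ge0$ with $2^d\ge2Hv_h$. Call a node of group $h$ \emph{heavy} if its depth is less than $d_h$. We have $d_h\le s+1$ and $2^{d_h}\le1+4Hv_h$, so $\sum_h2^{d_h}\le5H$. It follows that:
\begin{compactitem}
\item each period has at most $\sum_h(2^{d_h}-1)\le4H$ heavy nodes, and periods after $2H$ have none;
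\item the \emph{profile} $(d_1,\dots,d_H)$ takes at most $\binom{5H}{H}\le2^{5H}$ values.
\end{compactitem}

The load of a node of group $h$ and depth $d_h$ has mean at most $u/2$ and variance at most $H^{-5}u/2$. By Chebyshev's inequality it exceeds $u$ with probability at most $2H^{-3}$. There are at most $5H^2$ such nodes, and loads do not increase with depth. Hence, except with probability $10/H$, every node that is not heavy has load at most $u$.

\textit{A dominating process.} Fix a profile, and \emph{mark} each node independently with probability $\varepsilon$. Declare all roots \emph{active}. Declare the children of an active node active if that node is heavy, is marked, or shares its block with another active node. We say that the process \emph{dies out} if no node of period $3H+1$ is active.

For the moment, let $\pi$ be uniformly random. The active nodes of a period depend only on the blocks and marks of earlier periods. Suppose that a period has at most $M$ active nodes, and reveal their blocks and marks one at a time. Call a node \emph{bad} if it is marked or lands in a block that is already taken. Each node is bad with conditional probability at most $2\varepsilon=2^{-16}$. So the probability of at least $M/8$ bad nodes is at most $2^M(2^{-16})^{M/8}=2^{-M}$.

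With fewer bad nodes, at most $M/4=8H$ active nodes are marked or share a block. The next period then has at most $H+2(4H+8H)\le M$ active nodes.

After period $2H$ there are no roots and no heavy nodes. While a period has at most $M$ active nodes, each of them has active children with probability at most $2\varepsilon$. The expected number of active nodes therefore shrinks by a factor $4\varepsilon=2^{-15}$ per period. Altogether, the process fails to die out with probability at most
\[
3H\,2^{-M}+M2^{-15H}\le2^{-10H}.
\]
Sum this bound over all profiles. It follows that there is a map $\pi$ such that, for \emph{every} profile, the process dies out with probability at least $1-2^{-5H}$ over the marks. We fix this $\pi$.

\textit{Coupling.} Call a node \emph{occupied} if some undelivered station uses it. For an occupied node of load at most $u$, consider the run that its stations would have if they were alone in their block. Given the paths and the earlier periods, this run fails with probability at most $\varepsilon$, independently for the different nodes of the period. Using auxiliary randomness, we can therefore generate independent marks of probability $\varepsilon$ so that every such failure occurs at a marked node.

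Assume that all nodes that are not heavy have load at most $u$. We claim, by induction on the period, that occupied nodes are active. Roots are active. If a child is occupied, then its parent was occupied, hence active, and was not cleared. So the parent was heavy, was marked, or shared its block with another occupied, hence active, node. This proves the claim.

Consequently, all packets are delivered except with probability $10/H+2^{-5H}\le\varepsilon$.
\end{proof}

\subsection{The Global Protocol}

\begin{lemma}
\label{lem:iterate}
For all $d\ge0$ and $a\ge105$ there is an $(a,F_d(a),480K^d)$-scheme.
\end{lemma}

\begin{proof}
The case $d=0$ is Lemma~\ref{lem:single}. Assume the claim for $d$. Let $s=\lfloor a/5\rfloor\ge21$, $x_0=a$ and $x_{i+1}=F_d(x_i)$. Apply Lemma~\ref{lem:merge} with the break points
\[
a,\ a+1,\ \dots,\ a+2s,\ x_1+2s,\ \dots,\ x_{a+1}+2s.
\]
There are $2s+a+1\le7s+5\le2^s$ groups. The first $2s$ groups have one frame length each, so Lemma~\ref{lem:single} covers them. The others need $(x_i,F_d(x_i),480K^d)$-schemes, which exist by induction. Since $x_{a+1}=F_{d+1}(a)$, the claim follows for $d+1$.
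\end{proof}

\begin{theorem}
\label{thm:upper}
In the model of Section~\ref{sec:model}, there is a single protocol, independent of $V$, under which every batch of volume $V$ has expected completion time $V\cdot2^{O(\alpha(V))}$.
\end{theorem}

\begin{proof}
The protocol runs phases $t=0,1,\dots$. All schemes in phase $t$ have capacity $2^t$, and stations with longer frames stay silent. The phase first runs the scheme of Lemma~\ref{lem:single} for each of $a=0,\dots,104$. It then runs the scheme of Lemma~\ref{lem:iterate} with $a=105$ and $d=\alpha(2^t)$. Since $F_d(105)\ge2^t>t$, every rounded length from $1$ to $2^t$ is covered. The phase has length $O(2^tK^{\alpha(2^t)})$.

Let $t^*$ be the least $t$ with $2^t\ge2V$. The phases up to $t^*$ take time $O(VK^{\alpha(V)})$. Each phase $t\ge t^*$ delivers all remaining packets except with probability $106\varepsilon<2^{-10}$, so phase $t^*+i$ is needed with probability at most $2^{-10i}$. Its length is $O(4^iVK^{\alpha(V)})$, because $\alpha(2^{t^*+i})\le\alpha(V)+\alpha(2^i)+O(1)$ and $K^{\alpha(2^i)}=O(2^i)$. Summing over $i$ completes the proof.
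\end{proof}

To compare with the error probability in~\cite{BFG}, repeat phase $t$ a total of $\lceil\log(t+2)\rceil$ times. The batch then finishes within time $V\log\log V\cdot2^{O(\alpha(V))}$, except with probability at most $(\log V)^{-10}$. The maps $\pi$ are not explicit, but they can be found by finite search and do not depend on the batch.

\section{First-fit Model of a Multi-rate Channel}
\label{sec:firstfit}

We now turn to the lower bound. The true collision process is hard to analyze, since adding one station can change the fate of all others. In this section we bound its activity from below by a much more stable process.

\subsection{The First-fit Model}

Fix an arbitrary protocol, an error-free channel, an integer $T\ge2$ and a power of two $V$. We measure time and volume in units of $V$ slots and consider the horizon $[0,T)$. We write $|U|$ for the measure of a set $U\subseteq[0,T)$.

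A \emph{$k$-cell} is an interval $[i2^{-k},(i+1)2^{-k})\subseteq[0,T)$ with $i$ an integer. A \emph{$k$-set} is a union of $k$-cells, so a $g$-set is also a $k$-set for every $k\ge g$. The operator $P_g$ replaces a function by its average on each $g$-cell.

Let $N$ be the power of two with $16T<N\le32T$, and let $v=1/(4N)$. For $\log(1/v)\le k\le\log V$, \emph{class $k$} consists of $v2^k$ stations with frame length $2\cdot2^{-k}$. Each class has volume $2v$, so any $2N$ classes form a batch of volume $1$. We draw independent schedules for the stations of all classes, including classes that will not be in the batch.

Every interval in the schedule of a class-$k$ station that ends by time $T$ contains a $k$-cell. We call the first such cell the \emph{core} of the interval.

\begin{definition}
Let $U$ be a $k$-set. Start with the set $U$ and process the stations of class $k$ in a fixed order. Each station adds its earliest core that is not yet in the set, if it has one. The resulting set is denoted by $Z_k(U)$. For a fixed $U$, let $z_k(U)=\E\,\one_{Z_k(U)}$, which is a function from $[0,T)$ to $[0,1]$.
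\end{definition}

\begin{example}
Let three stations have the cores $(1,3,6)$, $(1,2,3,4)$ and $(3,4,5)$, and let $U$ be cell $2$. They add cells $1$, $3$ and $4$ in turn. In the true execution none of these three cells carries a success, but each of them carries an attempt.
\end{example}

\subsection{Analysis of the Model}

From now on, an \emph{attempt} means one that is actually made in the true execution of the batch.

\begin{lemma}
\label{lem:valid}
Consider any execution of a batch that contains class $k$. Let $U$ be a $k$-set, each of whose $k$-cells meets an attempt of another class. It holds that:
\begin{compactitem}
\item $Z_k(U)\setminus U$ is covered by attempts of class $k$;
\item if the batch completes by time $T$, then $|Z_k(U)|=|U|+v$.
\end{compactitem}
\end{lemma}

\begin{proof}
We use induction along the order of the stations. Every core that a station skips lies in $U$ or was added by an earlier station. In both cases it meets an attempt of another station, so the corresponding interval cannot yield a success. Hence the station really makes the attempt whose core it adds. If it adds no core, it has no success by time $T$.
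\end{proof}

The next lemma uses the familiar insensitivity of greedy matching to one extra vertex, as in~\cite{KVV}.

\begin{lemma}
\label{lem:stable}
If $U\subseteq U'$ are $k$-sets, then $Z_k(U)\subseteq Z_k(U')$ and
\begin{equation}
|Z_k(U')\setminus Z_k(U)|\le|U'\setminus U|.
\label{eq:lip}
\end{equation}
Moreover, for every fixed $k$-set $U$ and every $g\le k$,
\begin{equation}
\E\big\|P_g\big(\one_{Z_k(U)}-z_k(U)\big)\big\|_1\le T2^{g-k/2}.
\label{eq:conc}
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:lip} it suffices to treat one extra cell. We show that, after each station, the larger set still consists of the smaller set and at most one extra cell. If the station adds nothing to the smaller set, it adds nothing to the larger one. If it adds a cell that is outside the larger set, it adds that cell to both. Otherwise it adds the extra cell to the smaller set, and at most one new cell to the larger set.

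Apply this argument to the stations that follow a given station. It shows that the final set is the set obtained without the given station, plus at most one cell. Thus, for a $g$-cell $I$, changing one schedule changes $|Z_k(U)\cap I|$ by at most $2^{-k}$. By the Efron--Stein inequality~\cite{ES}, this quantity has variance at most $v2^k4^{-k}\le2^{-k}$. Summing the standard deviations over the $T2^g$ cells gives~\eqref{eq:conc}.
\end{proof}

\section{Efficiency Analysis of Arbitrary Protocols}
\label{sec:lower}

Our batch will consist of $N$ classes of short frames, called \emph{blockers}, and $N$ classes of longer frames, called \emph{jammers}. The idea is as follows. The blockers are placed in $N$ successive regions, each blocker destroying all longer frames in its region. A jammer whose schedules resemble theirs is then forced to retransmit through all $N$ regions, and so occupies time of order $Nv$. This occupied time pushes the \emph{same} blockers into $N$ new regions, where the next jammer does the same. The $N$ jammers thus occupy time of order $N^2v$, which does not fit into the horizon.

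We use the parameters
\begin{gather*}
\theta=\frac{v}{8T},\qquad \gamma=\frac2\theta,\qquad \delta=\frac{v}{32}\,\gamma^{-N^2},\\
q=\lceil T^2/\delta^2\rceil,\qquad m=N(3q)^{N^2}.
\end{gather*}
Note that $m\ge 2T/\delta\ge 1/v$ and that $\log m=O(T^4\log T)$.

\subsection{Finding Similar Frame Lengths}

We first extract classes that look alike at every coarser scale in a list. The proof follows the tree argument of Erd\H{o}s and Rado~\cite{ER}.

\begin{lemma}
\label{lem:chain}
There is an absolute constant $c_0$ with the following property. If $\alpha(V)\ge2m+c_0$, then there are classes $k_0<k_1<\dots<k_m$ such that, for all $i<j\le m$ and every $k_i$-set $U$,
\begin{equation}
\E\big\|P_{k_i}\big(\one_{Z_{k_j}(U)}-z_{k_m}(U)\big)\big\|_1\le\delta.
\label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
Consider the integers $t\ge m$ with $4^t\le\log V$. For two of them, $t<t'$, put $g=4^t$ and $k=4^{t'}$. The \emph{$t$-color} of $t'$ is the table of the values of $P_gz_k(U)$, for all $g$-sets $U$ and all $g$-cells, rounded down to multiples of $\delta/(2T)$. Since $T\le2T/\delta\le t$, the number of $t$-colors is bounded by a fixed primitive recursive function of $t$. So there is an absolute constant $c$ such that, for every $t$, the total number of $\tau$-colors with $m\le\tau\le t$ is less than $F_c(t)$.

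Build a tree with root $m$ by inserting the other integers in increasing order. A new integer $t'$ starts at the root. At a node $t$, it moves to the child that has the same $t$-color as $t'$. If there is no such child, it becomes a new child of $t$. The nodes up to $t$ therefore have fewer than $F_c(t)$ children in total.

Suppose that some path from the root is $t_0<\dots<t_m$, and put $k_i=4^{t_i}$. For $i<j$, the nodes $t_j$ and $t_m$ have the same $t_i$-color, so
\[
\big\|P_{k_i}\big(z_{k_j}(U)-z_{k_m}(U)\big)\big\|_1\le\delta/2.
\]
Since $k_j\ge4k_i$, the bound in~\eqref{eq:conc} is at most $T2^{-k_i}\le\delta/2$. This gives~\eqref{eq:chain}.

It remains to treat the case in which every node has depth at most $m-1$. Define
\[
\Gamma_0(t)=t+1,\qquad \Gamma_{d+1}(t)=\Gamma_d^{(F_c(t))}(t).
\]
We claim that for $t\ge m$ and $d\le m-1$, if all integers in $(t,\Gamma_d(t)]$ are nodes, then one of them has depth at most $m-1-d$. This is clear for $d=0$. For the induction step, $(t,\Gamma_{d+1}(t)]$ splits into $F_c(t)$ intervals of the previous kind, so it contains $F_c(t)$ nodes of depth at most $m-1-d$. If it contained no node of smaller depth, all their parents would be at most $t$. This contradicts the bound on the number of children, and the claim follows.

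Only the root has depth $0$. Taking $d=m-1$ and $t=m$, we conclude that $4^{\Gamma_{m-1}(m)}>\log V$.

Finally, $\Gamma_d\le F_{c+2d}$ by induction, since
\[
\Gamma_{d+1}(t)\le F_{c+2d+1}(F_c(t))\le F_{c+2d+2}(t).
\]
Hence $\Gamma_{m-1}(m)\le F_{c+2m+1}(2)$, and so $\alpha(V)\le2m+O(1)$. A sufficiently large $c_0$ excludes this case.
\end{proof}

\subsection{Refining the Range of Scales}

Fix the classes given by Lemma~\ref{lem:chain}. We next find a subrange of them in which all classes use essentially the same region, and leave almost no gaps there for longer frames. This is an energy argument of the kind used in regularity lemmas.

\begin{lemma}
\label{lem:refine}
Let $0\le x<y\le m$ with $y-x\ge q$. Let $D$ be a random $k_x$-set determined by the schedules of classes $k\le k_x$. Then there are nonrandom indices $x\le x'<y'\le y$ with $y'-x'=\lfloor(y-x)/q\rfloor$, and a $k_{x'}$-set $D^+\supseteq D$ determined by $D$, such that:
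\begin{compactenum}[(a)]
\item for every $j$ with $x'<j\le m$,
\[
\E|Z_{k_j}(D)\setminus D^+|\le\theta T+2\delta;
\]
\item for $x'\le i<j\le y'$ and any random $k_j$-set $U\subseteq D$, the union $Y$ of the $k_i$-cells of $D^+$ that are disjoint from $Z_{k_j}(U)$ satisfies
\[
\E|Y|\le\big(\E|D\setminus U|+2\delta\big)/\theta.
\]
\end{compactenum}
The set $U$ in (b) may depend on the schedules of all classes.
\end{lemma}

\begin{proof}
Let $f=z_{k_m}(D)$, which is a function determined by $D$. Choose $q$ consecutive subintervals $[x',y']$ of $[x,y]$ with the stated length. The differences $P_{k_{y'}}f-P_{k_{x'}}f$ are orthogonal in $L^2$, and $\|f\|_2^2\le T$. So for one of the subintervals, the expected squared norm of the difference is at most $T/q$. Fix this subinterval and put $\varphi=P_{k_{x'}}f$.

For $x'\le i\le y'$, the Cauchy--Schwarz inequality gives $\E\|P_{k_i}f-\varphi\|_1\le T/\sqrt q\le\delta$. For $j>i$, class $k_j$ is independent of $D$, so we may apply~\eqref{eq:chain} conditionally on $D$. We obtain
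\begin{equation}
\E\big\|P_{k_i}\one_{Z_{k_j}(D)}-\varphi\big\|_1\le2\delta.
\label{eq:close}
\end{equation}

Define $D^+=\{\varphi>\theta\}$. It contains $D$, because $\varphi=1$ on $D$. Taking $i=x'$ in~\eqref{eq:close} and integrating over the complement of $D^+$ proves (a).

On $Y$ we have $\varphi>\theta$ and $P_{k_i}\one_{Z_{k_j}(U)}=0$. By~\eqref{eq:lip},
\begin{align*}
\theta|Y|&\le\big\|P_{k_i}\one_{Z_{k_j}(U)}-\varphi\big\|_1\\
&\le|D\setminus U|+\big\|P_{k_i}\one_{Z_{k_j}(D)}-\varphi\big\|_1.
\end{align*}
Taking expectations proves (b).
\end{proof}

\subsection{Impossibility of Constant Efficiency}

We can now construct the batch.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Let $T\ge2$ be an integer, and let $V$ be a power of two with $\alpha(V)\ge2^{c_1T^4\log T}$. For every protocol in the model of Section~\ref{sec:model}, there is a batch of volume $V$, with at most $64T$ distinct frame lengths and no channel errors, whose completion time exceeds $TV$ with probability greater than $1/2$.
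\end{theorem}

\begin{proof}
Choose $c_1$ so that Lemma~\ref{lem:chain} applies.

\textit{Step 1: choosing the batch.} We maintain an interval of indices $[x,y]$, initially $[0,m]$, and define random sets $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_N$. Round $r=1,\dots,N$ proceeds as follows.
\begin{compactitem}
\item Put $D_{r,0}=X_{r-1}$. For $b=1,\dots,N$, apply Lemma~\ref{lem:refine} to $D_{r,b-1}$, put $D_{r,b}=D_{r,b-1}^+$, and replace $[x,y]$ by $[x',y']$.
\item Increase $x$ by one, and choose class $J_r=k_x$ as the $r$-th jammer.
\item Define
\begin{gather*}
S_{r,b}=Z_{J_r}(D_{r,b-1})\setminus D_{r,b-1},\\
X_r=X_{r-1}\cup S_{r,1}\cup\dots\cup S_{r,N}.
\end{gather*}
\end{compactitem}
The set $X_r$ is a $k_x$-set determined by the schedules of $J_1,\dots,J_r$, as the next round requires.

One refinement and one possible increase of $x$ turn an interval of length $L\ge3q$ into one of length at least $\lfloor L/q\rfloor-1\ge L/(3q)$. By the choice of $m$, all $N^2$ refinements are possible, and the final interval $[x,y]$ has length at least $N$. From this interval we choose the blockers
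\[
B_b=k_{x+N+1-b},\qquad b=1,\dots,N.
\]
Thus $B_1>\dots>B_N>J_N>\dots>J_1$, and $B_1$ has the shortest frames.

The batch consists of these $2N\le64T$ classes. It has volume $1$, and it is not random, because the indices were chosen from expectations. The indices of the blockers lie in every interval produced by Lemma~\ref{lem:refine}.

\textit{Step 2: the constructed sets are almost entirely obstructed.} Consider the true execution of this batch. Let $\eta_r$ be the expected measure of the part of $X_r$ that is not covered by attempts of $J_1,\dots,J_r$. In particular, $\eta_0=0$.

Let $U_{r,b}$ be the union of those $B_b$-cells of $D_{r,b-1}$ that meet an attempt of one of the classes
\[
J_1,\dots,J_{r-1},\ B_1,\dots,B_{b-1}.
\]
Put $h_{r,b}=\E|D_{r,b-1}\setminus U_{r,b}|$. By definition,
\begin{equation}
h_{r,1}\le\eta_{r-1}.
\label{eq:h1}
\end{equation}

Let $b<N$. By Lemma~\ref{lem:valid}, every $B_b$-cell of $Z_{B_b}(U_{r,b})$ meets an attempt of one of $J_1,\dots,J_{r-1},B_1,\dots,B_b$. So every $B_{b+1}$-cell of $D_{r,b}$ that intersects $Z_{B_b}(U_{r,b})$ belongs to $U_{r,b+1}$. Lemma~\ref{lem:refine}(b) gives
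\begin{equation}
h_{r,b+1}\le(h_{r,b}+2\delta)/\theta.
\label{eq:h2}
\end{equation}

Next let $U'_{r,b}$ be the union of the $J_r$-cells that intersect $U_{r,b}$. Since $D_{r,b-1}$ is a $J_r$-set, we have $U_{r,b}\subseteq U'_{r,b}\subseteq D_{r,b-1}$. Every $J_r$-cell of $U'_{r,b}$ meets an attempt of a class other than $J_r$. By Lemma~\ref{lem:valid}, attempts of $J_r$ cover $Z_{J_r}(U'_{r,b})\setminus U'_{r,b}$. By~\eqref{eq:lip}, this set contains all of $S_{r,b}$ except a part of measure at most $|D_{r,b-1}\setminus U'_{r,b}|$. Hence
\begin{equation}
\eta_r\le\eta_{r-1}+\sum_{b=1}^Nh_{r,b}.
\label{eq:h3}
\end{equation}

Inequalities~\eqref{eq:h1} and~\eqref{eq:h2} give
\[
h_{r,b}+2\delta\le\gamma^{b-1}(\eta_{r-1}+2\delta).
\]
Since $\gamma\ge2$, inequality~\eqref{eq:h3} then gives $\eta_r+2\delta\le\gamma^N(\eta_{r-1}+2\delta)$. Therefore, for all $r$ and $b$,
\begin{equation}
h_{r,b}\le2\delta\gamma^{N^2}=v/16.
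\label{eq:holes}
\end{equation}

\textit{Step 3: the horizon is too short.} Assume, for a contradiction, that the batch completes by time $T$ with probability at least $1/2$. On that event, Lemmas~\ref{lem:valid} and~\ref{lem:stable} give
\[
|Z_{J_r}(D_{r,b-1})|\ge|Z_{J_r}(U'_{r,b})|=|U'_{r,b}|+v,
\]
so $|S_{r,b}|\ge v-|D_{r,b-1}\setminus U'_{r,b}|$. With~\eqref{eq:holes}, this yields
\[
\E|S_{r,b}|\ge v/2-v/16.
\]
On the other hand, Lemma~\ref{lem:refine}(a) gives
\[
\E|S_{r,b}\setminus D_{r,b}|\le\theta T+2\delta\le v/8+v/16.
\]
Hence $\E|S_{r,b}\cap D_{r,b}|\ge v/4$.

The set $S_{r,b}\cap D_{r,b}$ lies in $D_{r,b}\setminus D_{r,b-1}$. For a fixed $r$, these $N$ sets are therefore disjoint from one another and from $X_{r-1}=D_{r,0}$. It follows that
\[
\E|X_r|\ge\E|X_{r-1}|+Nv/4=\E|X_{r-1}|+1/16.
\]
Thus $\E|X_N|\ge N/16>T$, which contradicts $X_N\subseteq[0,T)$.
\end{proof}

Combining the two theorems gives the bounds announced in the introduction.

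\begin{corollary}
The overhead satisfies~\eqref{eq:main}. Moreover, let $V^*(C)=\sup\{V:\rho(V)\le C\}$. There are constants $c,c'>0$ such that, for all sufficiently large $C$,
\[
F_{\lfloor c\log C\rfloor}(2)\ \le\ V^*(C)\ \le\ F_{\lceil2^{c'C^5}\rceil}(2).
\]
In particular, $V^*(C)$ is finite and outgrows every primitive recursive function of $C$.
\end{corollary}

\begin{proof}
The upper bound on $\rho$ is Theorem~\ref{thm:upper}. For the lower bound, let $V'$ be the largest power of two not exceeding $V$. For large $V$, Theorem~\ref{thm:lower} applies to $V'$ with some $T=\Omega((\log\alpha(V))^{1/5})$. It gives expected completion time at least $TV'/2\ge TV/4$. The bounds on $V^*(C)$ follow by inverting~\eqref{eq:main}. The last statement holds because $d\mapsto F_d(2)$ outgrows all primitive recursive functions, and these are closed under composition with exponentials.
\end{proof}

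\section{Conclusion}

We have studied what unequal data rates cost the medium access level, for a simultaneous batch of anonymous stations that see only their own acknowledgements. With equal frame durations, a constant fraction of the channel capacity is attainable. With unequal durations it is not, even if stations know the total work and may lower their rates from one attempt to the next. The unavoidable loss is nevertheless of inverse-Ackermann type.

The exact order of the loss remains open between $(\log\alpha(V))^{1/5}$ and $2^{O(\alpha(V))}$. Our lower bound uses the independence of the stations' schedules and the loss of all overlapping frames. It therefore does not cover shared randomness, capture, or early notice of collisions, and it would be interesting to know which of these restores linear completion time.

\end{document}
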